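\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\sh}{sh}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Deciding the phase of a typical low temperature Ghatak--Sherrington spin glass in a worst-case crystal field is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the spin-$S$ Ghatak--Sherrington model at a fixed rational $\beta>1/S^2$, with typical Gaussian couplings and a crystal field that may depend on the site and on the couplings. At zero external field, it is NP-hard under randomized reductions to decide whether the system is paramagnetic or ordered, and to approximate its energy or entropy per spin within a small constant. If a vanishing external field is allowed, it is NP-hard to decide whether the Thouless--Anderson--Palmer (TAP) equations hold. In this setting, no efficiently checkable condition can play the role of the de Almeida--Thouless line unless $\mathrm{NP}=\mathrm{RP}$.
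\end{abstract}

\section{Introduction and main results}

Fix an integer $S\ge1$ and an inverse temperature $\beta>0$. On $\{0,\pm1,\dots,\pm S\}^N$, consider the Hamiltonian
\begin{equation}\label{ham}
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<l}g_{il}\sigma_i\sigma_l+\sum_{i\le N}D_i\sigma_i^2+\sum_{i\le N}h_i\sigma_i .
\end{equation}
The couplings $g_{il}=g_{li}$, $i<l$, are independent standard Gaussians, and we call their collection $g$ the \emph{sample}. The vectors $D,h\in\R^N$ are the crystal field and the external field. For constant fields, this is the model of Ghatak and Sherrington (GS) \cite{GS}. Its free energy was found by Panchenko \cite{Pan}, and its predicted phase diagram contains both continuous and first order transitions \cite{Yok,CL}.

Write $\la\cdot\ra$ for the average under the Gibbs measure, which is proportional to $\exp H_N$. The TAP equations \cite{TAP,Yok} for $m_i=\la\sigma_i\ra$ and $p_i=\la\sigma_i^2\ra$ are
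\begin{equation}\label{tap}
m_i\approx f_1(\eta_i,\Delta_i),\qquad p_i\approx f_2(\eta_i,\Delta_i),\qquad
f_r(\eta,\Delta)=\frac{\sum_{|\ell|\le S}\ell^re^{\ell\eta+\ell^2\Delta}}{\sum_{|\ell|\le S}e^{\ell\eta+\ell^2\Delta}},
\end{equation}
where $\bar p=N^{-1}\sum_ip_i$, $\bar q=N^{-1}\sum_im_i^2$ and
\[
\eta_i=h_i+\frac{\beta}{\sqrt N}\sum_{l\ne i}g_{il}m_l-\beta^2(\bar p-\bar q)m_i,\qquad
\Delta_i=D_i+\frac{\beta^2}{2}(\bar p-\bar q).
\]
Auffinger and Chen \cite{AC} proved \eqref{tap} for constant fields, with $\bar p,\bar q$ replaced by their limits, in a range of high temperatures that does not depend on the crystal field. They pointed out two unsettled questions. For which parameters do the equations hold? And what replaces the de Almeida--Thouless (AT) line \cite{AT}?

In the Sherrington--Kirkpatrick (SK) model, such questions have explicit answers. The TAP equations hold at high temperature \cite{Tal} and can be solved by iteration \cite{Bol}. In a constant field, replica symmetry holds up to the AT line \cite{Lop}. Some results are even uniform over fields chosen after the sample is seen: for $\beta<1/2$, Glauber dynamics mixes rapidly for all $h$ simultaneously \cite{Wang}. On the other hand, particular stability criteria are known to be insufficient in some settings. The AT condition does not imply replica symmetry in the GS model at fixed self-overlap \cite{Pan}. Plefka's first condition \cite{Ple} does not imply concavity of the TAP functional at magnetizations that depend on the sample \cite{GSS}. These examples leave open whether a better criterion exists.

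We show that, for $\beta S^2>1$ and general crystal fields, no efficiently checkable criterion exists unless $\mathrm{NP}=\mathrm{RP}$. The reason is that a typical sample can be programmed through its crystal field, in such a way that its thermodynamic phase answers a given instance of the clique problem.

Most hardness results for spin systems and their phase diagrams rely on designed interactions \cite{Bar,Sly,GKK,BCW}. For Gaussian couplings, computing the partition function exactly is $\#$P-hard on average \cite{GK}, and stable algorithms cannot sample at low temperature \cite{EMS}. Results of these two kinds say nothing about macroscopic quantities, which for the SK model are governed by the Parisi formula. We know of no earlier NP-hardness result for a macroscopic observable of a mean field spin glass with typical couplings.

To state the results, put $b=\beta S^2$ and define the overlap, the interaction energy per spin and the TAP error by
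\[
R_{1,2}=\frac{\sigma^1\cdot\sigma^2}{N},\qquad
e_N=\frac{\beta}{N^{3/2}}\sum_{i<l}g_{il}\la\sigma_i\sigma_l\ra,
\]
\[
\mathcal E(D,h)=\frac1N\sum_{i\le N}\Big[\big(m_i-f_1(\eta_i,\Delta_i)\big)^2+\big(p_i-f_2(\eta_i,\Delta_i)\big)^2\Big].
\]
We need only two-valued crystal fields. For a set of sites $A$, let $D^A_i=N^2$ on $A$ and $D^A_i=-N^2$ off $A$. This field empties the sites outside $A$ and leaves on $A$ an SK system with couplings $bg_{il}/\sqrt N$. Our results are thus also statements about deleting sites from the SK model at inverse temperature $b>1$. We write $\omega(G)$ for the clique number of a graph $G$, and $|\cdot|$ for the Euclidean norm.

\begin{theorem}\label{main}
Let $\beta$ be rational with $b=\beta S^2>1$. There are constants $c,C,k_0>0$ and a randomized algorithm, running in time polynomial in $N$, with the following property. Let $k_0\le k\le N^{1/500}$. Given $g$, a graph $G$ on $k$ vertices and an integer $2\le j\le k$, the algorithm outputs $A\subset\{1,\dots,N-1\}$. With probability at least $1-\exp(-N^{1/3})$ over $g$ and the coins of the algorithm, for all $(G,j)$ we have $b^2|A|/N<1$, and the model with $D=D^A$, $h=0$ satisfies
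\begin{align}
\la R_{1,2}^2\ra&\le \frac{C}{k^2}, & e_N&\le\frac1{2b^2}+\frac Ck &&\text{if }\omega(G)\ge j,\label{yes}\\
\la R_{1,2}^2\ra&\ge c, & e_N&\ge\frac1{2b^2}+c &&\text{if }\omega(G)<j.\label{no}
\end{align}
\end{theorem}

The inequality $b^2|A|/N<1$ is the AT condition for the paramagnetic solution. It holds in both cases, although only the first is paramagnetic.

The same dichotomy decides the TAP equations. At $h=0$ the first equation in \eqref{tap} holds by symmetry, but the second, which has no counterpart in the SK model, still detects the phase. As in \cite{AC}, we test it at the last site. Take $h=0$, modify $D^A$ by setting $D_N=0$, and let
\[
\mathcal E_0(A)=\e_N\big(p_N-f_2(\eta_N,\Delta_N)\big)^2,
\]
where $\e_N$ averages over the couplings $g_{iN}$ only. The algorithm does not read these couplings.

\begin{theorem}\label{taps}
In the setting of Theorem \ref{main}, the algorithm also outputs $h\in\R^N$ such that, with the same probability and for all $(G,j)$, we have $|h|\le C/\sqrt N$ and
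\begin{align*}
\max\{\mathcal E(D^A,h),\mathcal E_0(A)\}&\le C/k^2&&\text{if }\omega(G)\ge j,\\
\min\{\mathcal E(D^A,h),\mathcal E_0(A)\}&\ge c&&\text{if }\omega(G)<j.
\end{align*}
\end{theorem}

An algorithm with access to the binary digits of $g$ \emph{solves a problem on the sample $g$} if, for every choice of fields allowed in the problem, it answers correctly with probability at least $2/3$.

\begin{corollary}\label{hard}
Let $\beta$ be rational with $\beta S^2>1$. For a sufficiently small $c>0$, consider the following problems, where $D\in\{\pm N^2\}^N$.
\begin{enumerate}
\item For $h=0$, distinguish $\la R_{1,2}^2\ra\le N^{-1/300}$ from $\la R_{1,2}^2\ra\ge c$.
\item For $h=0$, approximate $e_N$, or the entropy per spin of the Gibbs measure, within $c$.
\item For $|h|\le N^{-1/4}$, distinguish $\mathcal E(D,h)\le N^{-1/300}$ from $\mathcal E(D,h)\ge c$.
\item For $|h|\le N^{-1/4}$, approximate the vector $m$ within $c\sqrt N$.
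\end{enumerate}
Fix $L>0$. If a polynomial time algorithm solves one of these problems on a set of samples of probability at least $N^{-L}$ for all large $N$, then $\mathrm{NP}=\mathrm{RP}$. If this is achieved by circuits of size $N^L$ that depend arbitrarily on the sample, then $\mathrm{NP}\subset\mathrm{P/poly}$.
\end{corollary}

The set $A$ has to depend on $g$, since otherwise the system is an ordinary SK model at inverse temperature $b\sqrt{|A|/N}$. We make no claim for $b\le1$. In \eqref{no} we prove that the Gibbs measure is a mixture of macroscopically distinct states, not that it breaks replica symmetry in the sense of Parisi. Rationality of $\beta$ is used only to run the algorithm, and the exponents are not optimized.

The proof deletes sites in two rounds. The first round brings the system to its critical point and creates a macroscopically ordered state that competes with the paramagnet. The second round deletes a fraction $k^{-10}$ of the remaining sites. It writes the graph into the quartic term of the Landau potential of $k$ critical modes, and this raises the free energy of the paramagnet by a small explicit function of $\omega(G)$. The ordered state is strictly stable in these modes and does not feel the graph. We tune the two states to coexistence, so that $\omega(G)$ decides a first order transition. Letting a computation select between competing phases is an idea used for designed quantum Hamiltonians in \cite{BCW}. The encoding of cliques is that of Motzkin and Straus \cite{MS}. We compute free energies on slices, in the spirit of \cite{BK,CPS}, by the interpolations of Guerra \cite{Gue} and of Guerra and Toninelli \cite{GT}.

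Section \ref{sec2} describes the algorithm. Section \ref{sec3} proves Theorem \ref{main}, and Section \ref{sec4} proves Theorem \ref{taps} and Corollary \ref{hard}. The analysis of the replica symmetric functional, Proposition \ref{det}, is postponed to Section \ref{sec5}.

\section{Construction of the crystal field}\label{sec2}

Let $r_0\in(0,1/2]$ be the absolute constant fixed in Section \ref{sec5}, and let $\gamma>0$ be a rational number, small enough in terms of $b$. Set
\[
a_0=\gamma^4,\quad \lambda_1=2-3\gamma^3,\qquad
\eps=k^{-10},\quad \mu=k^{-15},\quad\delta=\eps^{10},\quad\rho=1-\eps .
\]
Constants $c,C$ and those in $O(\cdot)$ depend only on $\beta,S,\gamma$, and $k$ is large in terms of these. Matrix errors are measured in operator norm. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $\exp(-c\sqrt N)$. Since $k\le N^{1/500}$, we may intersect $\exp(Ck^2)$ such events. Note also that $N\delta^2/k^2\ge N^{0.59}$. By Bernstein's inequality, an average of at least $cN$ independent uniformly subexponential variables is therefore within $\delta/(4k)$ of its mean w.h.p.

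\subsection{The replica symmetric functional}

For a standard Gaussian $\zeta$, let $\pi_0=\mathbb P(|\zeta|\ge\gamma)$ and $w=\e[\zeta^2;|\zeta|\ge\gamma]$. Let $v$ have the law of $\zeta\sqrt{\pi_0/w}$ conditioned on $|\zeta|\ge\gamma$. Then $v$ is symmetric and subgaussian, with $\e v^2=1$. Since $\pi_0=1-\sqrt{2/\pi}\,\gamma+o(\gamma)$, for small $\gamma$ we have
\begin{equation}\label{vfacts}
1-\gamma^3\le w<1,\qquad\sqrt{\pi_0}\le w,\qquad b^2\pi_0>1,\qquad\e v^4\le3\pi_0/w^2\le3-2\gamma .
\end{equation}

Let $G$ have vertex set $\{1,\dots,k\}$ and edge set $E$, and let $\xi$ be a standard Gaussian vector in $\R^k$. Define
\begin{equation}\label{keep}
\Theta(\xi)=\rho+\frac{\eps^2}{2}\sum_{i\le k}(\xi_i^2-1)-\mu\sum_{\{i,l\}\in E}(\xi_i^2-1)(\xi_l^2-1).
\end{equation}
Given $\xi$, let $\chi\in\{0,1\}$ have mean $\min\{1,\max\{0,\Theta(\xi)\}\}$. If $\max_i\xi_i^2\le k$, then $|\Theta(\xi)-\rho|\le\eps$ and there is no truncation. As $\|\Theta\|_{L^4}\le2$, it follows that
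\begin{equation}\label{trunc}
\big\|\e[\chi\mid\xi]-\Theta(\xi)\big\|_{L^2}\le2(2ke^{-k/2})^{1/4}\le\delta^2 .
\end{equation}

Take $v$, $(\xi,\chi)$ and a standard Gaussian $z$ to be independent. Fix $\lambda\in[0,\lambda_1]$. For $(a,x)\in\R\times\R^k$ with $|(a,x)|\le1.1$, put $\theta=wa^2+|x|^2$. Call $(u,y,s)\in\R\times\R^k\times\R$ \emph{admissible} if $|u|,|y|\le5$ and $0\le s\le1$. For $\kappa\in[0,1]$, let
\begin{multline}\label{Psi}
\Psi_\kappa(a,x;u,y,s)=\e\big[\chi\log\ch(uv+y\cdot\xi+\kappa\sqrt s\,z)\big]-ua-y\cdot x\\
+\frac{\kappa^2(\rho-\theta-s)^2-\rho^2}{4}+\kappa\Big(|x|^2+\frac{\lambda a^2}{2}\Big).
\end{multline}
Let $\Psi^*_\kappa(a,x)$ be its minimum over admissible triples. We omit the index when $\kappa=1$. We call $(a,x;u,y,s)$ an \emph{approximate solution} if the triple is admissible and $\fm=\chi\tanh(uv+y\cdot\xi+\sqrt s\,z)$ satisfies
\begin{equation}\label{sol}
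|\e\fm v-a|\le\delta/4,\qquad|\e\fm\xi-x|\le\delta/4,\qquad\e\fm^2=\theta+s+O(\eps^4).
\end{equation}

The ordered state is described by a version of $\Psi$ that does not involve the graph. For real arguments, set
\[
\bar\Psi(a,r;u,y,s)=\rho\,\e\log\ch\big(uv+\sqrt{y^2+s}\,z\big)-ua-yr+\frac{(\rho-wa^2-r^2-s)^2-\rho^2}{4}+r^2+\frac{\lambda a^2}{2},
\]
\[
\varphi(a)=\min_{u,s\in[0,1]}\bar\Psi(a,0;u,0,s),\qquad\Phi(\lambda)=\max_{a_0\le a\le r_0}\varphi(a).
\]
The paramagnet is described by the numbers
\[
M_j=\frac{\eps^5}{16\,\big(1-k^{-5}(1-1/j)\big)},\qquad1\le j\le k,
\]
which satisfy $M_j-M_{j-1}\ge k^{-57}/16=k^3\eps^6/16$.

\begin{proposition}\label{det}
We have $\Phi(0)<0$ and $\Phi(\lambda_1)\ge c$. Moreover, there are constants $\kappa\in(0,1)$ and $c_1>0$ such that the following hold for all $G$ and $\lambda\in[0,\lambda_1]$, with $M=M_{\omega(G)}$ and $\Phi=\Phi(\lambda)$.
\begin{enumerate}
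\item[(a)] If $r_0\le|(a,x)|\le1.1$, then $\Psi^*(a,x)\le-c$.
\item[(b)] If $|(a,x)|\le r_0$ and $|a|\le a_0$, then $\Psi^*(a,x)\le M-c(a^2+|x|^6)+C\eps^6$.
\item[(c)] If $|(a,x)|\le r_0$ and $|a|\ge a_0$, then $\Psi^*(a,x)\le\varphi(|a|)-c|x|^2+\delta$.
\item[(d)] If in (c) also $\Phi\ge0$, $\varphi(|a|)\ge\Phi-\eps$ and $|x|^2\le\sqrt\eps$, then
\[
\Psi^*_\kappa(a,x)\le\Phi-(1-\kappa)(1/2+c_1).
\]
\item[(e)] There is an approximate solution with $\Psi\ge M-C\eps^6$, and one with $\Psi\ge\Phi-\delta$.
\end{enumerate}
\end{proposition}

\subsection{The algorithm}

We normalize $\mathrm{GOE}(n)$ to have variance $1/n$ off the diagonal and $2/n$ on it. The next lemma extracts approximate eigenvectors and leaves an independent GOE matrix behind.

\begin{lemma}\label{couple}
Let $cN\le n\le N$, $1\le\ell\le k$ and $|\lambda_0|\le2$. From $J\sim\mathrm{GOE}(n)$ and independent randomness, one can construct in polynomial time $W\sim\mathrm{GOE}(n)$ and an $n\times\ell$ standard Gaussian matrix $V$, independent of each other, such that w.h.p.
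\[
J=(I-Q)W(I-Q)+\lambda_0Q+O(\delta),\qquad Q=VV^T/n .
\]
\end{lemma}

\begin{proof}
Draw $(W',V')$ with the required joint law, independently of $J$. Let $\Pi'$ be the orthogonal projection on the columns of $V'$, and set $J'=(I-\Pi')W'(I-\Pi')+\lambda_0\Pi'$. Diagonalize $J=O\Lambda O^T$ and $J'=O'\Lambda'O'^T$ with ordered eigenvalues, giving the columns of $O$ independent random signs. Then $U=OO'^T$ is Haar distributed and independent of $(W',V')$. Hence $(W,V)=(UW'U^T,UV')$ has the required law. With $\Pi=U\Pi'U^T$,
\[
\|J-(I-\Pi)W(I-\Pi)-\lambda_0\Pi\|=\|\Lambda-\Lambda'\| .
\]

By rigidity \cite{EYY}, with probability tending to one every eigenvalue of $\mathrm{GOE}(n)$ is within $n^{-1/2}$ of the corresponding quantile of the semicircle law. By Gaussian concentration, every eigenvalue is then within $\delta$ of that quantile w.h.p. Now $J'-W'$ has rank at most $2\ell$, and $\|J'\|\le\max\{\|W'\|,2\}$. Quantiles whose indices differ by $2\ell$ are at distance $O((\ell/n)^{2/3})$. Interlacing therefore gives $\|\Lambda-\Lambda'\|=O(\delta)$. Finally, $\|Q-\Pi\|=\|V^TV/n-I\|\le\delta$ w.h.p.
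\end{proof}

The algorithm has three steps.

\medskip\noindent\emph{Step 1: tuning.} Find $\lambda\in[0,\lambda_1]$ with $|\Phi(\lambda)-(M_{j-1}+M_j)/2|\le\eps^6$. Such a value exists by Proposition \ref{det} and continuity. A grid search finds one in time polynomial in $k$, because $\bar\Psi(a,0;u,0,s)$ is Lipschitz in $(\lambda,a,u,s)$ and is given by a two-dimensional integral. With this choice,
\begin{equation}\label{gap}
M-\Phi\ge k^2\eps^6\ \text{ if }\omega(G)\ge j,\qquad\Phi-M\ge k^2\eps^6\ \text{ if }\omega(G)<j .
\end{equation}

\noindent\emph{Step 2: first deletion.} Let $N_1=\lfloor N/(b^2\pi_0)\rfloor<N$. Draw independent $g_{ii}\sim\mathcal N(0,2)$, so that $J_1=(g_{il}/\sqrt{N_1})_{i,l\le N_1}\sim\mathrm{GOE}(N_1)$. Apply Lemma \ref{couple} to $J_1$ with $\ell=1$ and $\lambda_0=\lambda\sqrt{\pi_0}/w\le2$. This gives a matrix $W_1$ and a vector $\zeta$. Put
\[
B=\{i\le N_1:|\zeta_i|\ge\gamma\},\qquad n=|B|,\qquad v_i=\zeta_i\sqrt{\pi_0/w}\quad(i\in B).
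\]
W.h.p.\ $n=(1+O(\delta))N/b^2$. Let $\iota:\R^B\to\R^{N_1}$ be the inclusion, and take a polar decomposition $(I-\zeta\zeta^T/N_1)\iota=O_1T_0$, where $O_1$ is an isometry and $T_0\ge0$. Given $\zeta$, the matrix $J=\sqrt{N_1/n}\,O_1^TW_1O_1$ has law $\mathrm{GOE}(n)$.

\medskip\noindent\emph{Step 3: second deletion.} Apply Lemma \ref{couple} to $J$ with $\ell=k$ and $\lambda_0=2$. This gives $W$ and $V$. Let $\xi^i$, $i\in B$, be the rows of $V$. Draw the $\chi_i$ independently from the conditional law of $\chi$ given $\xi=\xi^i$, and output
\[
A=\{i\in B:\chi_i=1\}.
\]

We analyze these steps in exact arithmetic. They can be carried out with polynomially many bits. Indeed, outside an event of probability $e^{-N}$, the distinct eigenvalues that occur are separated by at least $e^{-CN}$, and so are the two sides of each comparison defining $B$ and $A$. The eigenspace of the one repeated eigenvalue of $J'$ is known, being spanned by $V'$.

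From now on we condition on $B$, with $n=(1+O(\delta))N/b^2$. Then the \emph{site variables} $(v_i,\xi^i,\chi_i)_{i\in B}$ are independent copies of $(v,\xi,\chi)$, and they are independent of $W$. Let $\mathbf v=(v_i)_{i\in B}$. W.h.p.\ $|A|/n=\rho+O(\delta)$, and the Gram matrix of the columns of $(\mathbf v,V)/\sqrt n$ is $I+O(\delta)$. In particular $b^2|A|/N<1$.

Let $K=(bg_{il}/\sqrt N)_{i,l\in B}$, $w_1=1-\sqrt{1-w}$ and $T=I-w_1\mathbf v\mathbf v^T/n$. W.h.p.\ both $T_0^2$ and $T^2$ equal $I-w\mathbf v\mathbf v^T/n+O(\delta)$. Since $w<1$, this gives $T_0=T+O(\delta)$. The two applications of Lemma \ref{couple} now yield, w.h.p.,
\begin{equation}\label{K}
K=TJT+\lambda\frac{\mathbf v\mathbf v^T}{n}+O(\delta),\qquad J=(I-Q)W(I-Q)+2Q+O(\delta).
\end{equation}

\section{Concentration of overlaps and the two phases}\label{sec3}

Let $\Sigma_A\subset\R^B$ be the set of vectors equal to $\pm1$ on $A$ and to $0$ on $B\setminus A$. We extend them by zero outside $B$ when needed. For $D=D^A$ and $|h|\le1$, a configuration outside $S\Sigma_A$ loses at least $N^2$ in the crystal field term of \eqref{ham}, while the other terms are $O(N)$ w.h.p. These configurations have total Gibbs weight at most $e^{-N^2/2}$, and we discard them. At $h=0$, after dividing the spins by $S$, we are left with the Gibbs measure on $\Sigma_A$ of
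\[
H(\sigma)=\tfrac12\,\sigma\cdot K\sigma .
\]
We denote its average by $\la\cdot\ra_A$. The diagonal of $K$ has entries $O(\delta)$ w.h.p.\ and only adds a constant $O(n\delta)$ to $H$.

Put $a(\sigma)=\mathbf v\cdot\sigma/n$ and $x(\sigma)=V^T\sigma/n$. Define the slices and their free energies by
\[
\Sigma(a,x)=\{\sigma\in\Sigma_A:|a(\sigma)-a|\le\delta,\ |x(\sigma)-x|\le\delta\},
\]
\[
F_\kappa(a,x)=\frac1n\log\Big(2^{-|A|}\sum_{\sigma\in\Sigma(a,x)}e^{\kappa H(\sigma)}\Big)-\frac{\rho^2}{4}.
\]

\begin{proposition}\label{slice}
For each fixed $(a,x)$ and $\kappa\in[0,1]$, w.h.p.\ $F_\kappa(a,x)\le\Psi_\kappa^*(a,x)+C\delta$. For each fixed approximate solution, w.h.p.\ $F_1(a,x)\ge\Psi(a,x;u,y,s)-C\eps^6$.
\end{proposition}

\begin{proof}
We condition on the site variables, in a set of high probability on which the empirical averages used below are close to their means. Let $X(\tau)=\tau\cdot W\tau/2$. This is a Gaussian process with covariance $(\tau\cdot\tau')^2/(2n)$. For $\sigma$ in the slice, set $\tau(\sigma)=\sigma-Vx-w_1a\mathbf v$. By \eqref{K} and $2w_1-w_1^2=w$,
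\begin{equation}\label{rep}
H(\sigma)=X(\tau(\sigma))+n\Big(|x|^2+\frac{\lambda a^2}{2}\Big)+O(n\delta),\qquad
\frac{\tau(\sigma^1)\cdot\tau(\sigma^2)}{n}=R-\theta+O(\delta),
\end{equation}
where $R=\sigma^1\cdot\sigma^2/n$.

\emph{Upper bound.} We may assume that the slice is not empty. Fix an admissible triple and put $q=\theta+s$. With independent standard Gaussians $z_i$, let
\[
H_t(\sigma)=\kappa\sqrt t\,X(\tau(\sigma))+\sum_{i\in A}\big(uv_i+y\cdot\xi^i+\kappa\sqrt{(1-t)s}\,z_i\big)\sigma_i,
\]
\[
f(t)=\frac1n\e\log\Big(2^{-|A|}\sum_{\sigma\in\Sigma(a,x)}e^{H_t(\sigma)}\Big).
\]
Gaussian integration by parts and \eqref{rep} give
\begin{equation}\label{fprime}
f'(t)=\frac{\kappa^2}{4}\Big((\rho-q)^2-\e\la(R-q)^2\ra_t\Big)+O(\delta),
\end{equation}
where $\la\cdot\ra_t$ is the Gibbs average of $H_t$ on the slice. Dropping the constraint at $t=0$ gives
\begin{equation}\label{fzero}
f(0)\le\e\big[\chi\log\ch(uv+y\cdot\xi+\kappa\sqrt s\,z)\big]+O(\delta).
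\end{equation}
On the slice, $\sum_i(uv_i+y\cdot\xi^i)\sigma_i=n(ua+y\cdot x)+O(n\delta)$. By Gaussian concentration in $W$, w.h.p.
\begin{equation}\label{fone}
F_\kappa(a,x)=f(1)-ua-y\cdot x+\kappa\Big(|x|^2+\frac{\lambda a^2}{2}\Big)-\frac{\rho^2}{4}+O(\delta).
\end{equation}
The upper bound follows from \eqref{fprime}--\eqref{fone}.

\emph{Lower bound.} Let $\kappa=1$ and assume \eqref{sol}. Let $\nu_z$ be the Gibbs measure of $H_0$ on all of $\Sigma_A$. It is a product measure, and the spins remain independent after averaging over $z$. Under the averaged law, the means of $a(\sigma)$ and $x(\sigma)$ are within $\delta/2$ of $a$ and $x$. Hoeffding's inequality, applied to each coordinate, shows that the slice is not empty and that $\nu_z(\Sigma(a,x))\ge1/2$ with high probability in $z$. Since always $-\log\nu_z(\Sigma(a,x))\le C(n+\sum_i|z_i|)$, we obtain
\begin{equation}\label{mass}
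-\e\log\nu_z(\Sigma(a,x))\le1 .
\end{equation}
Thus \eqref{fzero} is an equality, and it remains to prove the overlap bound
\begin{equation}\label{conc}
\int_0^1\e\la(R-q)^2\ra_t\,dt\le C\eps^6 .
\end{equation}

We use the quadratic coupling of \cite{GT}. Let $t_1=1+\eps/2$ and
\[
\Gamma(t)=\frac1n\e\log\Big\la\exp\Big(\frac n2(t_1-t)(R-q)^2\Big)\Big\ra_t .
\]
By Jensen's inequality,
\begin{equation}\label{jensen}
(t_1-t)\,\e\la(R-q)^2\ra_t\le2\Gamma(t).
\end{equation}
The function $\Gamma+2f$ is the free energy of a coupled pair of replicas. In its derivative, integration by parts produces three terms, up to $O(\delta)$. The self-overlaps give $(\rho-q)^2/2$. The overlaps between different pairs give a nonpositive term. The overlap within a pair gives the average of $(R-q)^2/2$, which is cancelled by the derivative of the coupling. With \eqref{fprime} and \eqref{jensen}, this gives
\[
\Gamma'(t)\le\tfrac12\e\la(R-q)^2\ra_t+C\delta\le\frac{\Gamma(t)}{t_1-t}+C\delta .
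\]
Hence $(t_1-t)\Gamma(t)\le t_1\Gamma(0)+C\delta$. By \eqref{jensen}, the integral in \eqref{conc} is at most $C(\Gamma(0)+\delta)/\eps$.

Under $\nu_z^{\otimes2}$, the variable $nR$ is a sum of $|A|$ independent signs. Let $n\hat q$ be its mean. By \eqref{sol}, $\e(\hat q-q)^2\le C\eps^8$. Also $d:=1-t_1|A|/n\ge\eps/2$. With a standard Gaussian $Z$, Hoeffding's lemma gives
\[
\int e^{nt_1(R-q)^2/2}d\nu_z^{\otimes2}
\le\e_Z\exp\Big(Z\sqrt{nt_1}(\hat q-q)+\frac{Z^2t_1|A|}{2n}\Big)
=\frac1{\sqrt d}\exp\frac{nt_1(\hat q-q)^2}{2d}.
\]
Together with \eqref{mass}, this shows that $\Gamma(0)\le C\eps^7$, and \eqref{conc} follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Every $\sigma\in\Sigma_A$ has $|(a(\sigma),x(\sigma))|\le1+O(\delta)$. So $\Sigma_A$ is covered by the slices centered at a fixed $\delta$-net of the ball of radius $1.1$, which has $\exp(O(k\log k))$ points. W.h.p.\ Proposition \ref{slice} holds for all $(G,j)$, at all these points, for the two values of $\kappa$ in Proposition \ref{det}, and at the solutions in its part (e). It follows that
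\begin{equation}\label{total}
\frac1n\log\Big(2^{-|A|}\sum_{\sigma\in\Sigma_A}e^{H(\sigma)}\Big)=\frac{\rho^2}{4}+\max\{M,\Phi\}+O(\eps^6)=\frac14+O(\eps).
\end{equation}
Call a set \emph{negligible} if its Gibbs weight is at most $Ce^{-n\eps^6}$. The union of the slices of the net with $F_1\le\max\{M,\Phi\}-k\eps^6$ is negligible.

\emph{Suppose $\omega(G)\ge j$.} By \eqref{gap} and Proposition \ref{det}(a)--(c), outside a negligible set we have
\begin{equation}\label{inner}
|a(\sigma)|\le\sqrt\eps,\qquad|x(\sigma)|\le\sqrt\eps .
\end{equation}
There $H(\sigma)=X(\sigma)+O(nk^{-5})$ by \eqref{rep}. The proportion of pairs in $\Sigma_A^2$ with a given value of $R$ is at most $\exp(-nR^2/2-nR^4/12)$, while $\e_We^{X(\sigma^1)+X(\sigma^2)}\le\exp(n/2+nR^2/2)$. Consequently
\[
\e_W\,4^{-|A|}\sum_{|R|\ge1/k}e^{X(\sigma^1)+X(\sigma^2)}\le(2n+1)\exp\Big(\frac n2-\frac{n}{12k^4}\Big).
\]
Similarly, $\e_We^{(1+1/k)X(\sigma)}\le\exp(n(1+1/k)^2/4)$ gives
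\[
\e_W\,2^{-|A|}\sum_{X(\sigma)\ge n(1/2+1/k)}e^{X(\sigma)}\le\exp\Big(\frac n4-\frac{3n}{4k^2}\Big).
\]
By Markov's inequality, w.h.p.\ neither sum exceeds its bound by more than a factor $\exp(nk^{-5})$. Dividing by the partition function \eqref{total} gives $\la R^2\ra_A\le2/k^2$ and $\la H\ra_A\le n(1/2+2/k)$. Since $n/N=b^{-2}+O(\delta)$, this proves \eqref{yes}.

\emph{Suppose $\omega(G)<j$.} Now \eqref{gap} and Proposition \ref{det}(a)--(c) show that, outside a negligible set, $\sigma$ lies in a slice of the net satisfying the hypotheses of part (d). In particular
\begin{equation}\label{outer}
\la a(\sigma)^2\ra_A\ge a_0^2/2 .
\end{equation}
The quantity $n^2\la R^2\ra_A$ is the squared Frobenius norm of $\la\sigma\sigma^T\ra_A$. It is therefore at least $(\la(\mathbf v\cdot\sigma)^2\ra_A/|\mathbf v|^2)^2\ge cn^2$.

On the set where $H\le n(1+c_1)/2$, we have $e^H\le e^{(1-\kappa)n(1+c_1)/2}e^{\kappa H}$. By part (d), the part of this set in each remaining slice has free energy at most $\Phi-(1-\kappa)c_1/2+C\delta$. So this set is negligible. As $|H|\le Cn$, we get $\la H\ra_A\ge n(1/2+c_1/4)$. This proves \eqref{no}.
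\end{proof}

\section{TAP equations and hardness}\label{sec4}

\begin{proof}[\bf Proof of Theorem \ref{taps}]
We first treat $\mathcal E(D^A,h)$. Let $h_i=tv_i/(Sn)$ on $B$ and $h_i=0$ elsewhere. The constant $t\in(0,1/2)$ is chosen below, and until then $c,C$ do not depend on it. This field tilts $\la\cdot\ra_A$ by $e^{ta(\sigma)}$. By the symmetry $\sigma\mapsto-\sigma$, the mean of the tilted measure is
\[
\hat m=\frac{\la\sigma\sh(ta(\sigma))\ra_A}{\la\ch(ta(\sigma))\ra_A},\qquad\text{so that}\qquad|\hat m_i|\le\min\{2t,\ C\la|a(\sigma)|\ra_A\}.
\]
Up to errors $O(e^{-N})$, we have $m=S\hat m$, the second equation in \eqref{tap} holds everywhere, and the first holds off $A$. On $A$, the first equation reads $\hat m_i\approx\tanh\hat\eta_i$, where
\begin{equation}\label{eta}
\hat\eta_i=S\eta_i=\frac{tv_i}{n}+(K\hat m)_i-K_{ii}\hat m_i-\frac{b^2}{N}\big(|A|-|\hat m|^2\big)\hat m_i .
\end{equation}
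If $\omega(G)\ge j$, then $|\hat m_i|\le C\sqrt\eps$ by \eqref{inner}. Hence $\sum_{i\in A}\hat\eta_i^2\le C\eps n$ and $\mathcal E(D^A,h)\le C\eps$.

If $\omega(G)<j$, then $\mathbf v\cdot\hat m\ge ctn$ by \eqref{outer}. By \eqref{K}, $\|J\|\le2+\delta$ and $2w-\lambda\ge\gamma^3$,
\[
2I-K\ge2(I-T^2)-\lambda\frac{\mathbf v\mathbf v^T}{n}-C\delta I\ge\gamma^3\frac{\mathbf v\mathbf v^T}{n}-C\delta I .
\]
By \eqref{eta}, on $A$ the vector $\hat\eta$ differs from $(K-I)\hat m$ by a vector of norm at most $C(t^3+\eps)\sqrt n$. Using $|\tanh\eta-\eta|\le\eta^2$ and $|\hat m_i|\le2t$, we find
\[
\sum_{i\in A}\hat m_i(\hat m_i-\tanh\hat\eta_i)\ge\hat m\cdot(2I-K)\hat m-C(t^3+\eps)n\ge(ct^2-Ct^3-C\eps)n .
\]
Fix a small rational $t$. The Cauchy--Schwarz inequality then gives $\mathcal E(D^A,h)\ge c$.

We turn to $\mathcal E_0(A)$. Outside an event of exponentially small probability in the $g_{iN}$, we may again restrict the first $N-1$ spins to $S\Sigma_A$. The cavity field $Y(\sigma)=\beta S\sum_{i\in A}g_{iN}\sigma_i/\sqrt N$ has covariance $\beta^2R_{1,2}$, where $R_{1,2}=S^2\sigma^1\cdot\sigma^2/N$. Its variance is $\varsigma=\beta^2S^2|A|/N\le1$. Let $\nu_\ell$, $|\ell|\le S$, be the probability weights proportional to $e^{\ell^2\varsigma/2}$, and let $\phi=\sum_\ell\ell^2\nu_\ell$. Since $m=0$, we have $f_2(\eta_N,\Delta_N)=\phi+O(1/N)$. With $Y_\ell=\la e^{\ell Y-\ell^2\varsigma/2}\ra_A$,
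\[
p_N-\phi=\frac{U_1}{U_2},\qquad U_1=\sum_\ell(\ell^2-\phi)\nu_\ell Y_\ell,\qquad U_2=\sum_\ell\nu_\ell Y_\ell\ge\nu_0 .
\]
As $\e_NY_\ell Y_{\ell'}=\la\exp(\beta^2\ell\ell'R_{1,2})\ra_A$,
\[
\e_NU_1^2=\sum_{r\ge0}\frac{\beta^{2r}\la R_{1,2}^r\ra_A}{r!}\Big(\sum_\ell(\ell^2-\phi)\ell^r\nu_\ell\Big)^2 .
\]
The terms with $r=0$ or $r$ odd vanish. For $r=2$, the inner sum is the variance of $\ell^2$ under $\nu$, which is bounded below. Thus $c\la R_{1,2}^2\ra_A\le\e_NU_1^2\le C\la R_{1,2}^2\ra_A$. The fourth moments of $U_1$ and $U_2$ are bounded, so by Cauchy--Schwarz
\[
c\,(\e_NU_1^2)^2\le\e_N(U_1/U_2)^2\le C\,\e_NU_1^2 .
\]
Both claims about $\mathcal E_0(A)$ now follow from Theorem \ref{main}.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{hard}]
Add isolated vertices so that $k$ is large, and take $N=k^{500}$. On the event in Theorems \ref{main} and \ref{taps}, each of the four problems decides whether $\omega(G)\ge j$. For the entropy, this follows from \eqref{total}, which shows that it equals $n(\log2+1/4+O(\eps))-\la H\ra_A$ in both cases. For the magnetization, the preceding proof gives $|m|^2\le C\eps N$ in one case and $|m|^2\ge cN$ in the other. Rounding $h$ to $N$ binary digits affects none of these bounds.

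Draw $g$ and the coins of the reduction. With probability at least $N^{-L}/2$, the event above holds and the given algorithm solves its problem on $g$. By majority vote we can then decide whether $\omega(G')\ge j$ for every graph $G'$ on $k$ vertices. Deleting edges one at a time, we find a $j$-clique of $G$ if there is one. We repeat this $\lceil N^{L+1}\rceil$ times and accept only if a $j$-clique has been found and checked. This puts the clique problem, which is NP-complete \cite{Karp}, in RP.

For the second assertion, fix one good choice of $g$ and of the coins. Polynomially many of their digits, together with the circuit for $g$, serve as advice for all graphs on $k$ vertices.
\end{proof}

\section{Proof of Proposition \ref{det}}\label{sec5}

In this section, $C$ and the constants in $O(\cdot)$ are absolute. We write $r=|x|$. Since $v$ is symmetric, we may assume $a\ge0$. We begin with three facts.

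First, $v$ and $z$ are orthonormal and have fourth moments at most $3$. Truncating them at a large absolute level, we find a rational absolute constant $r_0\in(0,1/2]$ such that
\begin{equation}\label{convex}
\rho\,\e\frac{(\alpha_1v+\alpha_2z)^2}{\ch^2(uv+yz)}\ge2r_0\qquad\text{whenever }|u|,|y|\le1,\ \alpha_1^2+\alpha_2^2=1 .
\end{equation}

Second, let $L(t)=\e\log\ch(\sqrt t\,z)=t/2-t^2/4+O(t^3)$. Then
\begin{equation}\label{ent}
L(y^2)-y\varrho\le\tfrac12\log(1-\varrho^2)\qquad\text{for }0\le\varrho<1,\quad y=\frac{\varrho}{1-\varrho^2}.
\end{equation}
To see this, let $\sigma=\pm1$ have conditional law proportional to $e^{y\sigma z}$ given $z$, and put $\varrho_1=\e\sigma z$. The mutual information of $\sigma$ and $z$ equals $y\varrho_1-L(y^2)$. It is at least $-\frac12\log(1-\varrho_1^2)$, because $z-\varrho_1\sigma$ has variance $1-\varrho_1^2$ and Gaussians maximize entropy. Finally, the concave function $\varrho_1\mapsto y\varrho_1+\frac12\log(1-\varrho_1^2)$ is maximal at $\varrho$.

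Third, let $P(y)=\sum_{\{i,l\}\in E}y_i^2y_l^2$. The theorem of Motzkin and Straus \cite{MS} states that
\begin{equation}\label{ms}
\max_{|y|=1}P(y)=\frac12\Big(1-\frac1{\omega(G)}\Big).
\end{equation}
Gaussian integration by parts in \eqref{keep} gives
\begin{equation}\label{ibp}
\e[\Theta(\xi)f(y\cdot\xi)]=\rho\,\e f(y\cdot\xi)+\frac{\eps^2}{2}|y|^2\,\e f''(y\cdot\xi)-\mu P(y)\,\e f^{(4)}(y\cdot\xi).
\end{equation}
The second and fourth derivatives of $\log\ch$ are bounded by $1$ and $2$. So if $y$ is a nonnegative multiple of $x$, then \eqref{trunc} and \eqref{ibp} give
\begin{equation}\label{compare}
\Psi(a,x;u,y,s)\le\bar\Psi(a,r;u,|y|,s)+\frac{\eps^2}{2}|y|^2+\mu|y|^4+\delta .
\end{equation}

\begin{proof}[Proof of (a)]
Let $\varrho=|(a,x)|$, $\varrho'=\min\{\varrho,0.9\}$ and $y_0=\varrho'/(1-\varrho'^2)<5$. Take $(u,y)=y_0(a,x)/\varrho$ and $s=0$. As $\gamma\to0$, we have $w\to1$, and the law of $v$ tends to the standard Gaussian in Wasserstein distance. By \eqref{compare}, \eqref{ent} and $\lambda\le2$, up to an error that tends to zero with $\gamma$ and $\eps$,
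\[
\Psi\le\tfrac12\log(1-\varrho'^2)-y_0(\varrho-\varrho')+\frac{\varrho^2}{2}+\frac{\varrho^4}{4}\le-\frac{\varrho'^6}{6}\le-\frac{r_0^6}{6}.
\]
For $\varrho>0.9$ we used $\varrho+\varrho^3<3<y_0$.
\end{proof}

\begin{proof}[Proof of (b) and of the first half of (e)]
Let $\alpha=\rho+\eps^2$, so that $1/\alpha=1+\eps-\eps^3+O(\eps^4)$. Suppose that
\begin{equation}\label{window}
r=O(\eps),\qquad y=x/\alpha+O(\eps^3),\qquad s=r^2+O(\eps^4),
\end{equation}
and put $t=|y|^2+s=2(1+\eps)r^2+O(\eps^4)$. By \eqref{ibp}, the expectation in \eqref{Psi} at $u=0$ is
\[
\rho L(t)+\eps^2|y|^2L'(t)-4\mu P(y)L''(t)+O(\delta)=\frac{\alpha|y|^2+\rho s}{2}-\frac{\rho t^2}{4}+2\mu P(x)+O(\eps^6).
\]
Also $\alpha|y|^2/2-y\cdot x=-r^2/(2\alpha)+O(\eps^6)$. Therefore
\begin{align}
\Psi(0,x;0,y,s)&=\Big(2-\rho-\frac1\alpha\Big)\frac{r^2}{2}+\frac{(r^2+s)^2-\rho t^2}{4}+2\mu P(x)+O(\eps^6)\notag\\
&=\mathcal L(x)+O(\eps^6),\qquad\mathcal L(x):=\frac{\eps^3}{2}|x|^2-\eps|x|^4+2\mu P(x).\label{landau}
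\end{align}
By \eqref{ms}, the maximum of the Landau potential $\mathcal L$ is
\[
\frac{\eps^6}{16\,\big(\eps-\mu(1-1/\omega(G))\big)}=M,
\]
and it is attained at a point $x_*$ with $|x_*|\le\eps$.

For (e), take $a=u=0$, $y=x_*/\alpha$, $s=|x_*|^2$, and define $x=\e\fm\xi$. Clearly $\e\fm v=0$. We have $\e[\Theta(\xi)\xi\xi^T]=\alpha I$ and $|\tanh\eta-\eta|\le|\eta|^3$. Bessel's inequality and \eqref{trunc} then give $x=x_*+O(\eps^3)$. Moreover,
\[
\e\fm^2=\alpha|y|^2+\rho s+O(\eps^4)=2s+O(\eps^4)=\theta+s+O(\eps^4).
\]
So \eqref{sol} and \eqref{window} hold, and $\Psi=\mathcal L(x)+O(\eps^6)=M+O(\eps^6)$.

For (b), we first treat $a=0$. For $r\le r_0$, take $s=0$ and $y$ parallel to $x$, with $|y|=\varrho/(1-\varrho^2)$ and $\varrho=r/\rho$. By \eqref{ent},
\[
\bar\Psi(0,r;0,|y|,0)\le\frac\rho2\log\Big(1-\frac{r^2}{\rho^2}\Big)+\Big(1-\frac\rho2\Big)r^2+\frac{r^4}{4}
\le-\frac{\eps^2r^2}{2}-\frac{3\eps r^4}{4}-\frac{r^6}{6}.
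\]
Since $|y|^2\le r^2(1+C\eps+Cr^2)$, inequality \eqref{compare} gives
\[
\Psi\le C\eps^3r^2-\frac{\eps r^4}{2}-\frac{r^6}{6}+\delta .
\]
We use this choice when $r^2\ge2C\eps^2$. For smaller $r$, we use $y=x/\alpha$, $s=r^2$ and \eqref{landau}. In both cases $s=O(\eps^2)$ and
\begin{equation}\label{azero}
\Psi(0,x;0,y,s)\le M-r^6/6+C\eps^6 .
\end{equation}

Now let $a\le a_0$. Keep $(y,s)$ and take $u=a$. The variable $v$ is centered and independent of $(\xi,\chi,z)$, and $(\log\ch)''\le1$. Since $\lambda-1-w\le-2\gamma^3$,
\begin{equation}\label{aterm}
\Psi(a,x;a,y,s)-\Psi(0,x;0,y,s)\le\frac{a^2}{2}\Big(\lambda-1-w(\rho-r^2-s)+\frac{a^2}{2}\Big)\le\frac{a^2}{2}(r^2-\gamma^3).
\end{equation}
If $r^2\le\gamma^3/2$, the right side is at most $-\gamma^3a^2/4$. Otherwise $a^2r^2/2\le2\gamma^2r^6\le r^6/12$. With \eqref{azero}, we get
\[
\Psi^*(a,x)\le M-\frac{r^6}{12}-\frac{\gamma^3a^2}{4}+C\eps^6 .\qedhere
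\]
\end{proof}

For the remaining parts, let $a\in[a_0,r_0]$ and let $(u,s)$ be any minimizer in the definition of $\varphi(a)$. Put $Y=uv+\sqrt s\,z$ and $q=\rho\,\e\tanh^2Y$. The partial derivatives of $\bar\Psi(a,0;u,0,s)$ in $u$ and $s$ are $\rho\,\e v\tanh Y-a$ and $(wa^2+s-q)/2$. The first is negative at $u=0$, and by \eqref{convex} it is positive at $u=1$. So it vanishes, and $q\ge a^2$ by Cauchy--Schwarz. The second is then negative if $s=0$ and positive if $s=1$. Hence every minimizer satisfies
\begin{equation}\label{fixed}
a=\rho\,\e v\tanh Y,\qquad q=wa^2+s\ge a^2 .
\end{equation}
Taking $a$ to be a maximizer of $\varphi$ and $x=y=0$, we obtain the second half of (e) from \eqref{trunc} and \eqref{fixed}.

\begin{proof}[Proof of (c)]
By \eqref{compare}, it suffices to find $u',s'\in[-1,1]$ with $s'\ge0$, and $0\le y\le\min\{1,Cr\}$, such that
\begin{equation}\label{stable}
\bar\Psi(a,r;u',y,s')\le\varphi(a)-a^4r^2/8 .
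\end{equation}

Suppose first that $r^2\le s$. Take $u'=u$, $s'=s-r^2$ and $y=(1+\vartheta)r$, with $\vartheta=a^2/4$. The term $(\rho-wa^2-r^2-s')^2$ has the same value as in $\varphi(a)$. The function $t\mapsto\rho\,\e\log\ch(uv+\sqrt t\,z)$ has derivative $(\rho-q)/2\le(1-a^2)/2$ at $t=s$, and its second derivative is at most $1/2$. Its argument increases by $(2\vartheta+\vartheta^2)r^2$. Thus
\[
\bar\Psi-\varphi(a)\le(1-a^2)\Big(\vartheta+\frac{\vartheta^2}{2}\Big)r^2+\frac94\vartheta^2r^4-\vartheta r^2\le(-a^2\vartheta+2\vartheta^2)r^2,
\]
which is \eqref{stable}.

Suppose now that $r^2>s$, and take $s'=0$. For $r'\in[\sqrt s,r]$, let
\[
\mathcal G(r')=\min_{(u',y)\in\R^2}\bar\Psi(a,r';u',y,0).
\]
The function being minimized is convex. By \eqref{convex}, its minimizer lies in the open unit disc and depends smoothly on $r'$. With $Y'=u'v+yz$, the minimizer satisfies
\[
a=\rho\,\e v\tanh Y',\qquad r'=\rho\,\e z\tanh Y'=yd,\qquad d:=\rho\,(1-\e\tanh^2Y')\ge2r_0 .
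\]
In particular $0\le y\le Cr'$. Bessel's inequality gives $d\le\rho-a^2-r'^2$. Since $1/d\ge2-d+(1-d)^2$, it follows that $y\ge r'(2-\rho+a^2+r'^2+a^4)$. Therefore
\[
\mathcal G'(r')=-y+r'(2-\rho+wa^2+r'^2)\le-a^4r' .
\]
The first case gives $\mathcal G(\sqrt s)\le\varphi(a)-a^4s/8$. Integrating from $\sqrt s$ to $r$ proves \eqref{stable}.
\end{proof}

\begin{proof}[Proof of (d)]
Denote the given point by $(\tilde a,x)$, and let $a$ maximize $\varphi(\cdot)-(\cdot-\tilde a)^2$ on $[a_0,r_0]$. Then $|a-\tilde a|\le\sqrt\eps$ and $\varphi(a)\ge-\eps$. The computation in \eqref{aterm} gives $\varphi(a_0)\le\bar\Psi(a_0,0;a_0,0,0)\le-\gamma^3a_0^2/2$, so $a>a_0$.

For $a'\in[a_0,a)$, with a minimizer $(u',s')$ for $\varphi(a')$, we have
\[
\bar\Psi(a',0;u',0,s')-(a'-\tilde a)^2\le\bar\Psi(a,0;u',0,s')-(a-\tilde a)^2 .
\]
Divide by $a-a'$ and let $a'\uparrow a$ along a sequence for which $(u',s')$ converges. The limit is a minimizer $(u,s)$ for $\varphi(a)$ with $\partial_a\bar\Psi\ge-2\sqrt\eps$, that is,
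\[
\lambda a\ge u+wa(\rho-q)-2\sqrt\eps .
\]
By \eqref{fixed} and integration by parts, $\rho\,\e Y\tanh Y=ua+s(\rho-q)$. At the point $(a,0;u,0,s)$ we therefore have
\begin{align*}
2\,\partial_\kappa\Psi_\kappa\big|_{\kappa=1}&=2s(\rho-q)+(\rho-q)^2+\lambda a^2+O(\delta)\\
&\ge\rho(\rho-q)+\rho\,\e Y\tanh Y-C\sqrt\eps\ \ge\ 1+\frac{q^2}{3}-C\sqrt\eps .
\end{align*}
The last step uses $Y\tanh Y\ge\tanh^2Y+\frac13\tanh^4Y$. The second derivative in $\kappa$ is bounded, and $q\ge a_0^2$. Hence
\[
\Psi_\kappa(\tilde a,x;u,0,s)\le\Phi-(1-\kappa)\Big(\frac12+\frac{a_0^4}{6}\Big)+C(1-\kappa)^2+C\sqrt\eps .
\]
Taking $1-\kappa$ to be a small multiple of $a_0^4$ proves (d), with $c_1=a_0^4/12$.
\end{proof}

\begin{proof}[Proof of the bounds on $\Phi$]
For $\lambda=0$ we have $\varphi(a)\le\bar\Psi(a,0;a,0,0)\le-a^2/2$, so $\Phi(0)<0$.

Let $\lambda=\lambda_1$ and $a=\gamma^{3/4}\in[a_0,r_0]$, and let $(u,s)$ be a minimizer for $\varphi(a)$. By \eqref{fixed},
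\[
a=\rho\int_0^u\e\frac{v^2}{\ch^2(u'v+\sqrt s\,z)}\,du' .
\]
With \eqref{convex}, this gives $a\le u\le Ca$, and then $u-a\le Ca(\eps+a^2+s)$. Since $\eps$ and $1-w$ are at most $a^2$,
\[
0\le u^2-wa^2\le Ca^2(a^2+s).
\]

Next, $\frac12(\tanh^2)''\le1-\tanh^2$. Integrating this along the heat flow gives
\[
\e\tanh^2Y\le1-e^{-s}+u^2\le s-s^2/3+u^2 .
\]
By \eqref{fixed}, $s^2\le3(u^2-wa^2)$. It follows that $s\le Ca^2$ and $u^2-wa^2\le Ca^4$.

Finally, $\log\ch Y\ge Y^2/2-Y^4/12$, and $\e Y^4\le3(u^2+s)^2-2\gamma u^4$ by \eqref{vfacts}. Therefore
\begin{align*}
\varphi(a)&\ge\frac{(u-a)^2}{2}+\frac{(\lambda_1-1-w)a^2}{2}+\frac{\gamma u^4}{6}-\frac{(u^2+s)^2-(wa^2+s)^2}{4}-C\eps\\
&\ge\frac{\gamma a^4}{6}-\frac32\gamma^3a^2-Ca^6-C\eps\ \ge\ \frac{\gamma^4}{6}-C\gamma^{9/2}-C\eps .
\end{align*}
For small $\gamma$ and large $k$, this gives $\Phi(\lambda_1)\ge\gamma^4/12$, and the proof of Proposition \ref{det} is complete.
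\end{proof}

\end{document}
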